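# Mean-Field Sampling Needs Linearly Many Queries in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the query complexity of sampling from the minimizer of a convex, smooth, entropy-regularized functional with bounded Wasserstein gradient. In high dimension $d$, with condition number $\kappa$ and total variation error $\varepsilon$, the complexity is $\widetilde\Theta(\kappa^{3/2}d/\varepsilon^2)$. Every algorithm must evaluate the functional on about $\sqrt\kappa$ measures, each with about $\kappa d/\varepsilon^2$ atoms, and an accelerated reweighting method attains both numbers. The linear dependence on $d$ persists at constant accuracy and for arbitrarily weak interactions. This separates mean-field sampling from log-concave sampling, whose complexity is subpolynomial in $d$. We also show that $\widetilde\Theta(\kappa d/\varepsilon^2)$ neuron evaluations are necessary and sufficient for two-layer networks with a known loss, and that non-gradient pair interactions require $\Omega(\sqrt d)$ evaluations.

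## 1 Introduction

Mean-field models of neural networks and of interacting particles lead to the minimization of an entropy-regularized energy over probability measures on $\mathbb R^d$. After rescaling, this energy is

$$\mathcal E(\mu)=\mathcal F(\mu)+\mathsf{KL}(\mu\,\|\,\gamma),\qquad \gamma=\mathcal N(0,I_d).$$

If $\mathcal F$ is linear, the minimizer $\pi$ is an explicit Gibbs measure. At constant accuracy and condition number, it can be sampled with $d^{o(1)}$ queries [OAI26, ZW26].

If $\mathcal F$ is nonlinear, $\pi$ is specified only by the equation

$$\pi\propto\exp\bigl(-\delta\mathcal F(\pi,\cdot)\bigr)\,\gamma. \tag{1.1}$$

Kook, Zhang, Chewi, Erdogdu and Li [KZCEL24] reduce this case to ordinary sampling. They apply a standard sampler to

$$\mu^{1:N}\propto\exp\bigl(-N\mathcal F(\rho_{x^{1:N}})\bigr)\,\gamma^{\otimes N},\qquad \rho_{x^{1:N}}=\frac1N\sum_{i=1}^N\delta_{x^i},$$

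and return one particle. The cost is $MN$, where $M$ counts the calls made by the sampler. For convex $\mathcal F$ they take $N\asymp\kappa d/\varepsilon^2$ and obtain $MN=\widetilde O(\kappa^{5/2}d^{3/2}/\varepsilon^3)$.

Better samplers reduce $M$ but leave $N$ unchanged. Two questions follow. **(1)** Is the factor $N$ a defect of particle systems, or is mean-field sampling intrinsically harder than ordinary sampling? **(2)** Must the number of particles and the number of iterations be multiplied, and what is the smallest possible product?

We answer both questions with lower bounds against **all randomized adaptive algorithms**, together with a matching algorithm.

### 1.1 Contributions and Organization

**Lower bounds.** Two admissible functionals can agree on every measure with at most $c\kappa d/\varepsilon^2$ atoms while their minimizers are $3\varepsilon$ apart (Theorem 6). Moreover, $c\sqrt\kappa$ calls of this size are necessary, even if superpolynomially many smaller calls are free (Theorem 7).

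**An optimal algorithm.** We give a sampler with $M=\widetilde O(\sqrt\kappa)$ and $N=\widetilde O(\kappa d/\varepsilon^2)$ (Theorem 5). Its number of calls does not depend on $d$, and its analysis needs no functional inequality for $\mu^{1:N}$.

**Structured interactions.** The factor $\kappa d/\varepsilon^2$ remains necessary for two-layer networks, up to logarithms, when the loss is known and a query reveals all outputs of a neuron with their gradients (Theorem 9). For general pair interactions, proposed as a direction in [KZCEL24, §5], we prove a lower bound of order $\sqrt d$ (Theorem 10).

The tools are in §3 and the results in §4. Proofs are in the appendices.

### 1.2 Related Work

**Particle approximation.** The entropic rate $1/N$ for convex functionals comes from [CRW22], with refinements in [KZCEL24, Nit24, CNZ24]. The rate $1/N^2$ holds for weak pair interactions [LL23] and under higher-order smoothness [AL26]. Log-Sobolev inequalities for $\mu^{1:N}$ are proved in [KZCEL24, Wan24, CNZ24], with constants that grow with $d$ for general functionals. These results concern a specific particle system and do not constrain other algorithms.

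**Algorithms.** Particle dual averaging appears in [NWS21], and particle reweighting in [OSNW22]. Our method is a particle version of accelerated composite minimization [Tse08, Nes13], analysed in the spirit of inexact oracles [DGN14]. Its particle error is controlled by a leave-one-out argument, as in [CRW22, CNZ24].

**Query lower bounds.** Lower bounds are known for log-concave sampling [CDLLN23, ZW26] and, in the condition number, for Gaussian variational inference [PJC26]. We use several established devices:

- the Nemirovski–Yudin function [NY83], its smoothing [GN15] and its randomization [WS17];
- a quadrature bound for squared kernels [Vyb20], which we extend to gradient observations;
- the difficulty of estimating nonsmooth functionals of a Gaussian mean [LNS99];
- Wishart priors [BHSW20, CDLLN23].

## 2 Background and Notation

Write $\langle g,\mu\rangle=\int g\,d\mu$, and let $\mathsf N$ be the standard normal distribution function. Derivatives are measured in operator norm. The functional $\mathcal F:\mathcal P_2(\mathbb R^d)\to\mathbb R$ has a first variation, meaning that

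$$\mathcal F(\nu)-\mathcal F(\mu)=\int_0^1\langle\delta\mathcal F((1-t)\mu+t\nu),\nu-\mu\rangle\,dt.$$

We adopt Assumptions 5, 6 and 8 of [KZCEL24].

**Assumption 1.** $\mathcal F$ is convex along mixtures.

**Assumption 2.** $\|\nabla\delta\mathcal F(\mu,x)-\nabla\delta\mathcal F(\nu,y)\|\le\beta\,(\|x-y\|+\mathcal W_1(\mu,\nu))$.

**Assumption 3.** $\|\nabla\delta\mathcal F(\mu,x)\|\le B$.

Call this class $\mathfrak F(d,\beta,B)$. General regularization $\lambda$ and noise $\sigma$ reduce to our normalization on replacing $(\beta,B)$ by $(\beta/\lambda,\sqrt2B/(\sigma\sqrt\lambda))$. It is standard that the minimizer of $\mathcal E$ is the unique solution of (1.1); see [Chi22].

If $g$ is $B$-Lipschitz, then $\nu\propto e^{-g}\gamma$ satisfies a log-Sobolev inequality with constant $C_{\mathsf{LSI}}=e^{B^2+4B}$ [BP24, Theorem 1.4]. Talagrand's inequality then gives

$$\mathcal W_1^2(\mu,\nu)\le2C_{\mathsf{LSI}}\,\mathsf{KL}(\mu\,\|\,\nu). \tag{2.1}$$

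The condition number is $\kappa=\beta C_{\mathsf{LSI}}$. Thus $\kappa\asymp\beta$ for fixed $B$.

### 2.1 The Oracle

A *call of size $N$* submits points $x^1,\dots,x^N$ and a probability measure $\rho=\sum_iw_i\delta_{x^i}$, with zero weights allowed. It returns $\mathcal F(\rho)$ and all the values $\delta\mathcal F(\rho,x^i)$ and $\nabla\delta\mathcal F(\rho,x^i)$. Here $\delta\mathcal F(\rho)$ is normalized to have $\rho$-mean zero.

The *cost* of an algorithm is the worst-case sum of the sizes of its calls. Other computation is free. One first-order query to $\log\mu^{1:N}$ can be answered by one call of size $N$, so this cost extends the measure $MN$ of [KZCEL24].

An algorithm is *$\varepsilon$-accurate* on a class if, on every instance, the law of its output is within $\varepsilon$ of $\pi$ in total variation.

## 3 Technical Ingredients

### 3.1 Particle Approximation of the First Variation

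An empirical measure of polynomial size is typically at $\mathcal W_1$ distance of order $\sqrt d$ from its parent law, so a direct use of Assumption 2 is too crude. Convexity lets us use the symmetrized Bregman divergence instead:

$$\mathsf S(\mu,\mu')=\langle\delta\mathcal F(\mu)-\delta\mathcal F(\mu'),\mu-\mu'\rangle.$$

The first lemma is a form of the Baillon–Haddad inequality.

**Lemma 1.** Under Assumptions 1 and 2, for all $\mu,\mu',\nu,\nu'$,

$$\langle\delta\mathcal F(\mu)-\delta\mathcal F(\mu'),\nu-\nu'\rangle^2\le\beta\,\mathsf S(\mu,\mu')\,\mathcal W_1^2(\nu,\nu').$$

For $\nu\propto e^{-g}\gamma$ and independent $x^1,\dots,x^n\sim\gamma$, define the *reweighted batch* $\hat\nu\propto\sum_ie^{-g(x^i)}\delta_{x^i}$. We write $C_B$ for constants of size $\exp(O(1+B^2))$.

**Lemma 2.** Let $g$ be $B$-Lipschitz and $n\ge2$. Let $u$ map measures to functions, with $\|u(\nu)\|_{\rm Lip}\le L_0$ and $\|u(\mu)-u(\mu')\|_{\rm Lip}\le L_1\mathcal W_1(\mu,\mu')$ for all $\mu,\mu'$. Then

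$$|\mathbb E\langle u(\hat\nu),\hat\nu-\nu\rangle|\le C_B(L_0+L_1)\frac dn,\qquad \mathsf{TV}(\mathbb E\hat\nu,\nu)\le\frac{C_B}n.$$

### 3.2 Features That Detect Finite Support

The lower bounds use a slowly varying feature map. Its Gaussian mean is tiny, but its mean under any measure with few atoms is much larger.

**Lemma 3.** Fix an integer $q\ge1$. For every $p$ there is a smooth map $\Psi:\mathbb R^p\to\mathbb R^D$ with the following properties, where $\bar\Psi=\int\Psi\,d\gamma$ and the constants do not depend on $p$ or $n$.

1. We have $\|\Psi(x)\|=1$, $\langle\Psi(x),\Psi(y)\rangle\ge0$ and $\|\bar\Psi\|^2\le Cp^{-q}$. Also $\|\nabla^j\Psi\|\le C_j/\sqrt p$ for all $j\ge1$.
2. For any $x^1,\dots,x^Q$ there is $P\in\mathbb R^D$ with $\|P\|^2\le Q$, $\langle P,\Psi(x^i)\rangle=1$ and $\langle P,\partial_j\Psi(x^i)\rangle=0$ for all $i,j$. In particular, $\|\int\Psi\,d\rho\|\ge Q^{-1/2}$ for every probability measure $\rho$ on these points.
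3. Let $\mathbf G$ be an $n\times D$ standard Gaussian matrix. With probability at least $1-e^{-p}$, the first two derivatives of $\mathbf G\Psi$ are everywhere bounded by $C\sqrt{1+n/p}$.

Consequently, $Q$ adaptive first-order queries locate the mean of a random function built from $\Psi$ only about as well as $Q$ Monte Carlo samples.

**Lemma 4.** Let $\Theta$ have $1+D$ independent $\mathcal N(0,\Sigma)$ columns, and let $f(x)=\Theta\,(\alpha,\Psi(x))$ with $\alpha>0$. Suppose an algorithm observes $f$, and possibly $\nabla f$, at no more than $Q$ adaptively chosen points. Fix $a\in\mathbb R^D$ with $Q\|a\|^2\le1/4$. Then, given the transcript,

$$\Theta\,(\alpha,a)\sim\mathcal N(\hat m,\tau^2\Sigma),\qquad \frac1{4(\alpha^{-2}+Q)}\le\tau^2\le\alpha^2+\|a\|^2,$$

where $\hat m$ and $\tau$ are functions of the transcript alone. The transcript includes the algorithm's random seed.

## 4 The Complexity of Sampling from the Mean-Field Target

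Table 1 summarizes the bounds for general functionals.

| Method | Calls $M$ | Size $N$ | Cost |
|---|---|---|---|
| [KZCEL24] | $\kappa^{3/2}d^{1/2}/\varepsilon$ | $\kappa d/\varepsilon^2$ | $\kappa^{5/2}d^{3/2}/\varepsilon^3$ |
| Algorithm 1 | $\kappa^{1/2}$ | $\kappa d/\varepsilon^2$ | $\kappa^{3/2}d/\varepsilon^2$ |
| Lower bound | $\kappa^{1/2}$ | $\kappa d/\varepsilon^2$ | $\kappa^{3/2}d/\varepsilon^2$ |

*Table 1. Logarithms are omitted and $B$ is fixed. The first row holds in $\sqrt{\mathsf{KL}}$, and its $\kappa$ also involves the log-Sobolev constant of $\mu^{1:N}$.*

### 4.1 General Functionals

**Algorithm 1 (Accelerated reweighting).** The parameters are a step $h$, a batch size $n$ and a number of calls $M$.

1. Draw $2M+1$ independent batches of $n$ points from $\gamma$. Each hat below uses a new batch.
2. Set $g_0=0$, $\nu_0=\gamma$ and $\rho_0=\hat\nu_0$.
3. For $k=0,\dots,M-1$, set
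$$\zeta_k=(1-h)\rho_k+h\hat\nu_k,\qquad g_{k+1}=(1-h)g_k+h\,\delta\mathcal F(\zeta_k),$$
$$\nu_{k+1}\propto e^{-g_{k+1}}\gamma,\qquad \rho_{k+1}=(1-h)\rho_k+h\hat\nu_{k+1}.$$
4. Output a draw from $\rho_M$.

Each iteration submits $\zeta_k$ together with all $N=(2M+1)n$ points, giving weight zero to unused ones. This single call updates $g_k$ everywhere it will later be needed.

**Theorem 5 (Upper Bound).** Let $\beta\ge1$ and $\varepsilon\in(0,1)$. With $h=1/(2\sqrt\kappa)$ and suitable $n,M$, Algorithm 1 is $\varepsilon$-accurate on $\mathfrak F(d,\beta,B)$, and

$$M\le C_B\sqrt\beta\,\log\frac{2\beta}\varepsilon,\qquad N\le C_B\frac{\beta d}{\varepsilon^2}\log\frac{2\beta}\varepsilon.$$

For Theorems 6, 7 and 9, fix any $A\ge1$ and assume

$$d\ge d_0(A),\qquad 0<\beta\le d^A,\qquad d^{-A}\le\varepsilon\le1/4. \tag{4.1}$$

The constants $c,C>0$ depend only on $A$.

**Theorem 6 (Size of a Call).** Let $B\ge C\varepsilon\sqrt{1+\beta}$. There are $\mathcal F_\pm\in\mathfrak F(d,\beta,B)$ whose minimizers satisfy $\mathsf{TV}(\pi_+,\pi_-)\ge3\varepsilon$, and whose values and first variations agree at every measure with at most $c\min\{\beta,\beta^4\}\,d/\varepsilon^2$ atoms.

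**Theorem 7 (Number of Large Calls).** Let $1\le\beta\le\sqrt d$ and $B\ge C\varepsilon\sqrt\beta$. Suppose an algorithm is $\varepsilon$-accurate on $\mathfrak F(d,\beta,B)$ and makes at most $\exp(d^{1/5})$ calls. Then, on some run, it makes at least $c\sqrt\beta$ calls of size at least $c\beta d/\varepsilon^2$.

Since $\exp(d^{1/5})$ exceeds $\beta^{3/2}d/\varepsilon^2$ under (4.1), Theorems 5 and 7 give our main result.

**Corollary 8.** For fixed $B$, in the range of Theorem 7, the least cost of an $\varepsilon$-accurate algorithm on $\mathfrak F(d,\beta,B)$ is $\kappa^{3/2}d/\varepsilon^2$, up to a factor $O(\log^2(\kappa/\varepsilon))$.

**Example (Separation from Log-Concave Sampling).** Apply Theorem 6 with $\varepsilon=1/10$ and any fixed $\beta\le1/6$. By Assumption 2, the gradient of $x^{1:N}\mapsto N\mathcal F(\rho_{x^{1:N}})$ is $2\beta$-Lipschitz. Thus every $\mu^{1:N}$ is strongly log-concave with condition number at most $2$. In the construction, $\pi$ is even a translate of $\gamma$. Nevertheless, sampling from $\pi$ costs $\Omega(d)$.

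**Example (Propagation of Chaos).** Let $\beta\ge1$ and $N=\lfloor c\beta d/\varepsilon^2\rfloor$. The two functionals of Theorem 6 have the same $\mu^{1:N}$. By Pinsker's inequality, one of them satisfies

$$\mathsf{KL}(\mu^1\,\|\,\pi)\ge2\varepsilon^2\gtrsim\beta d/N.$$

The general bound of [KZCEL24] is therefore sharp in all three parameters. That paper asks whether its pairwise rate $\widetilde O(d/N^2)$ extends to this setting, and the answer is no. Extra smoothness does not restore that rate: for constant $\beta$ and $\varepsilon$, our functionals have the form $G(\int\psi\,d\mu)$, with derivatives of $G$ and $\psi$ of every order bounded independently of $d$.

**Application to Two-Layer Neural Networks.** Consider

$$\mathcal F(\mu)=\sum_{k=1}^n\ell\Bigl(\int f_k\,d\mu\Bigr), \tag{4.2}$$

where $f_k(x)$ is the output on the $k$-th example of a neuron with parameter $x$, minus the label. The convex loss $\ell$ is known. A *neuron query* at $x$ returns $f(x)\in\mathbb R^n$ and the full Jacobian $\nabla f(x)$. Algorithm 1 queries each of its points once, so it uses $\widetilde O(\kappa d/\varepsilon^2)$ neuron queries. This is also optimal up to logarithms.

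**Theorem 9 (Networks).** Let $\beta\ge1$ and $\varepsilon\le c/(\sqrt\beta\log d)$. There are $n$ and a convex $C^2$ loss $\ell$ with the following property. Any algorithm that is $\varepsilon$-accurate on all functionals (4.2) in $\mathfrak F(d,\beta,1)$ needs at least $c\beta d/(\varepsilon^2\log^3d)$ neuron queries.

This is consistent with the dimension-free network bounds of [Nit24, CNZ24]. Their constants sum the contributions of the individual examples, whereas $\beta$ is an operator norm.

### 4.2 Pair Interactions

Consider the equation

$$dX_t=\Bigl(-X_t+\int b(X_t,\cdot)\,d\,\mathrm{law}(X_t)\Bigr)dt+\sqrt2\,dB_t,$$

where $b$ is $\beta$-Lipschitz in each argument and need not be a gradient. For $\beta\le1/4$, synchronous coupling gives a unique stationary law $\pi\in\mathcal P_2(\mathbb R^d)$.

**Theorem 10 (Pair Interactions).** There are universal $c,C>0$ such that, for $\beta\le1/4$ and $d\ge C/\beta^4$, any $\frac12$-accurate algorithm for this class needs at least $c\beta^2\sqrt d$ evaluations of $b$.

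**Limitations.** Corollary 8 treats $B$ as fixed and does not determine the dependence on it. Algorithm 1 uses weights and first-variation values, which the oracle for $\log\mu^{1:N}$ does not supply directly; Theorems 6 and 7 hold for both oracles. We have no matching upper bound for Theorem 10.

## 5 Conclusion

For general convex energies, the number of particles in the reduction of [KZCEL24] is necessary for every algorithm. It must be paid about $\sqrt\kappa$ times, and this many times suffice.

The main remaining case is the gradient pair interaction $b(x,y)=-\nabla W(x-y)$. The hard instances for Theorems 6, 7 and 9 are not quadratic in the measure, and those for Theorem 10 are not gradients. We do not know whether that case admits $d^{o(1)}$ queries.

## References

- [AL26] M. Arnese, D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.
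- [BHSW20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT 2020.
- [BP24] G. Brigati, F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. 2024.
- [CDLLN23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS 2023.
- [Chi22] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.
- [CNZ24] S. Chewi, A. Nitanda, M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
- [CRW22] F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
- [DGN14] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.
- [GN15] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
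- [KZCEL24] Y. Kook, M. S. Zhang, S. Chewi, M. A. Erdogdu, M. Li. Sampling from the mean-field stationary distribution. arXiv:2402.07355.
- [LL23] D. Lacker, L. Le Flem. Sharp uniform-in-time propagation of chaos. Probab. Theory Related Fields, 2023.
- [LNS99] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.
- [Nes13] Y. Nesterov. Gradient methods for minimizing composite functions. Math. Program., 2013.
- [Nit24] A. Nitanda. Improved particle approximation error for mean field neural networks. NeurIPS 2024.
- [NWS21] A. Nitanda, D. Wu, T. Suzuki. Particle dual averaging. NeurIPS 2021.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
- [OAI26] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
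- [OSNW22] K. Oko, T. Suzuki, A. Nitanda, D. Wu. Particle stochastic dual coordinate ascent. ICLR 2022.
- [PJC26] J. R. Park, U. Jang, Y. Chen. Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
- [Tse08] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- [Vyb20] J. Vybíral. A variant of Schur's product theorem and its applications. Adv. Math., 2020.
- [Wan24] S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283.
- [WS17] B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. 2017.
- [ZW26] Z. Zou, M. Wang. The serial sampling exponent under functional inequalities. arXiv:2612.37448.

## A Proofs of the Technical Ingredients

**Proof of Lemma 1.** Restrict $\mathcal F$ to mixtures of $\mu,\mu',\nu,\nu'$. This gives a convex function $\phi$ with Lipschitz gradient on the simplex with vertices $e_1,\dots,e_4$. Let $e=e_3-e_4$. By Assumption 2 and Kantorovich duality, $\partial_e^2\phi\le\beta\mathcal W_1^2(\nu,\nu')$ in the sense of distributions.

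Take $w$ and $w+v$ in the relative interior, and mollify $\phi$ near the segment between them. The Hessian is positive semidefinite, so two applications of Cauchy–Schwarz give

$$\bigl(\partial_e\phi(w+v)-\partial_e\phi(w)\bigr)^2\le\int_0^1(\partial_e^2\phi\;\partial_v^2\phi)(w+tv)\,dt\le\beta\mathcal W_1^2(\nu,\nu')\bigl(\partial_v\phi(w+v)-\partial_v\phi(w)\bigr).$$

Remove the mollification, then let $w\to e_2$ and $w+v\to e_1$. ∎

**Proof of Lemma 2.** Centre every $u(\mu)$ to have $\nu$-mean zero. Let $\hat\nu^{-i}$ be the reweighted batch without $x^i$, and put

$$W_i=\frac{d\nu}{d\gamma}(x^i),\qquad S=\sum_jW_j,\qquad S_i=S-W_i,$$

$$r_i=\|x^i\|+\int\|y\|\,d\nu(y),\qquad R_i=\frac1{S_i}\sum_{j\ne i}W_jr_j.$$

A centred $L$-Lipschitz function has absolute value at most $Lr_i$ at $x^i$. Also $\mathcal W_1(\hat\nu^{-i},\nu)\le R_i$ and $\mathcal W_1(\hat\nu,\hat\nu^{-i})\le(W_i/S)(r_i+R_i)$. Therefore

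$$\Bigl|\frac{W_i}Su(\hat\nu,x^i)-\frac{W_i}{S_i}u(\hat\nu^{-i},x^i)\Bigr|\le\frac{W_i^2}{S_i^2}\,r_i\bigl(L_0+L_1(r_i+2R_i)\bigr). \tag{A.1}$$

The first terms on the left sum to $\langle u(\hat\nu),\hat\nu-\nu\rangle$. Each second term has conditional mean zero given $(x^j)_{j\ne i}$.

Gaussian concentration gives $\mathbb EW_i^k\le e^{(k^2+|k|)B^2/2}$ for every real $k$. By Jensen's and Hölder's inequalities, every fixed positive moment of $W_i$, $n/S_i$, $r_i/\sqrt d$ and $R_i/\sqrt d$ is at most $C_B$. The right side of (A.1) thus has mean at most $C_B(L_0+L_1)d/n^2$. Summing over $i$ proves the first claim.

If $u$ is a fixed centred indicator function, the same argument applies with $W_i^2/S_i^2$ on the right of (A.1). This proves the second claim. ∎

**Proof of Lemma 3.** Define

$$s(x)=p^{-1/2}\bigl(\cos2\pi\mathsf N(x_j),\ \sin2\pi\mathsf N(x_j)\bigr)_{j\le p},\qquad \Phi=s^{\otimes q},\qquad \Psi=\Phi\otimes\Phi.$$

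(1) We have $\|s\|=1$ and $\langle\Psi(x),\Psi(y)\rangle=\langle s(x),s(y)\rangle^{2q}$. Under $\gamma\otimes\gamma$, the quantity $\langle s(x),s(y)\rangle$ is an average of $p$ independent centred variables in $[-1,1]$. Hoeffding's inequality gives $\|\bar\Psi\|^2=\mathbb E\langle s(x),s(y)\rangle^{2q}\le Cp^{-q}$.

Since $s$ acts coordinatewise, $\|\nabla^js\|\le C_j/\sqrt p$. By Leibniz's rule, a derivative of $\Psi$ of order $j\ge1$ in unit directions is a sum of at most $(2q)^j$ rank-one tensors, each of norm at most $C_j/\sqrt p$.

(2) Let $P$ be the orthogonal projection onto the span of the $\Phi(x^i)$, viewed as a tensor. Then $\|P\|^2=\operatorname{rank}P\le Q$. The function $\langle P,\Psi(x)\rangle=\|P\Phi(x)\|^2$ is at most $1$ and equals $1$ at each $x^i$. Its gradient therefore vanishes there.

(3) View $\mathbf G$ as a multilinear form on $\mathbb R^n\times(\mathbb R^{2p})^{2q}$. A union bound over $1/(4q+2)$-nets of the unit spheres bounds its norm by $C\sqrt{n+p}$, with probability at least $1-e^{-p}$. Combine this with the rank-one expansion in (1). ∎

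**Proof of Lemma 4.** A query at $x$ reveals $\Theta$ on the vector $(\alpha,\Psi(x))$, and possibly on the vectors $(0,\partial_j\Psi(x))$. Orthonormalize these in the order in which they appear, obtaining $e_1,e_2,\dots$. Each $e_j$ is determined by the seed and the earlier answers.

By induction, each $\Theta e_j$ is conditionally $\mathcal N(0,\Sigma)$ given the past. Moreover, the restriction of $\Theta$ to the orthogonal complement $U$ of the revealed vectors keeps its original law given the transcript. This proves the conditional law, with $\tau$ equal to the length of the projection of $(\alpha,a)$ onto $U$.

By Lemma 3(2), $(\alpha^{-1},-P)\in U$. This vector has squared norm at most $\alpha^{-2}+Q$, and its inner product with $(\alpha,a)$ is $1-\langle P,a\rangle\ge1/2$. The bounds on $\tau$ follow. ∎

## B Sampling Guarantee

**Proof of Theorem 5.** Write $\mathcal H=\mathsf{KL}(\cdot\,\|\,\gamma)$, and define the tangent functional and Bregman divergence

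$$T_\zeta(\mu)=\mathcal F(\zeta)+\langle\delta\mathcal F(\zeta),\mu-\zeta\rangle,\qquad \mathsf D(\mu,\zeta)=\mathcal F(\mu)-T_\zeta(\mu).$$

Assumptions 1 and 2 give $0\le\mathsf D\le\min\{\mathsf S,\frac\beta2\mathcal W_1^2\}$.

Let $l_0\equiv\mathcal F(\gamma)$ and $l_{k+1}=(1-h)l_k+hT_{\zeta_k}$. The affine functional $l_k$ differs from $\langle g_k,\cdot\rangle$ by a constant. Hence

$$l_k+\mathcal H=m_k+\mathsf{KL}(\cdot\,\|\,\nu_k),\qquad m_k=\min(l_k+\mathcal H).$$

Let $\mu_0=\gamma$ and $\mu_{k+1}=(1-h)\mu_k+h\nu_{k+1}$. We track the gap

$$\mathsf G_k=\mathcal F(\rho_k)+\mathcal H(\mu_k)-m_k.$$

*One step.* Put $\bar\zeta=(1-h)\rho_k+h\nu_k$ and $\bar\rho=(1-h)\rho_k+h\nu_{k+1}$. Then

$$m_{k+1}=(1-h)\bigl(m_k+\mathsf{KL}(\nu_{k+1}\|\nu_k)\bigr)+hT_{\zeta_k}(\nu_{k+1})+h\mathcal H(\nu_{k+1}),$$

$$\mathcal F(\bar\rho)\le(1-h)\mathcal F(\rho_k)+hT_{\zeta_k}(\nu_{k+1})+\mathsf D(\bar\rho,\zeta_k).$$

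Together with the convexity of $\mathcal H$, these imply

$$\mathsf G_{k+1}\le(1-h)\mathsf G_k+\mathsf D(\bar\rho,\zeta_k)-(1-h)\mathsf{KL}(\nu_{k+1}\|\nu_k)+\mathcal F(\rho_{k+1})-\mathcal F(\bar\rho). \tag{B.1}$$

Let $w=\mathcal W_1(\nu_{k+1},\nu_k)$ and $S=\mathsf S(\zeta_k,\bar\zeta)$. The three-point identity and Lemma 1 give

$$\begin{aligned}\mathsf D(\bar\rho,\zeta_k)&=\mathsf D(\bar\rho,\bar\zeta)+\mathsf D(\bar\zeta,\zeta_k)+h\langle\delta\mathcal F(\bar\zeta)-\delta\mathcal F(\zeta_k),\nu_{k+1}-\nu_k\rangle\\&\le\tfrac12\beta h^2w^2+S+hw\sqrt{\beta S}\ \le\ \beta h^2w^2+\tfrac32S.\end{aligned}$$

Since $g_k$ is $B$-Lipschitz, (2.1) gives $\beta h^2w^2\le\frac12\mathsf{KL}(\nu_{k+1}\|\nu_k)$. As $h\le1/2$, the negative term in (B.1) absorbs this.

*Particle errors.* Each batch is independent of $\rho_k$ and of the measure it approximates, because zero-weight points do not affect $\delta\mathcal F(\zeta_k)$. We may therefore apply Lemma 2 conditionally. Take $u(\mu)=h\,\delta\mathcal F((1-h)\rho_k+h\mu)$, for which $L_0\le B$ and $L_1=\beta h^2\le1$. We have

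$$S=\langle u(\hat\nu_k)-u(\nu_k),\hat\nu_k-\nu_k\rangle,\qquad \mathcal F(\rho_{k+1})-\mathcal F(\bar\rho)\le\langle u(\hat\nu_{k+1}),\hat\nu_{k+1}-\nu_{k+1}\rangle.$$

Both have mean at most $C_Bd/n$. Likewise, $\mathbb E\mathsf G_0=\mathbb E\mathcal F(\rho_0)-\mathcal F(\gamma)\le C_B\beta d/n$. Iterating (B.1) yields

$$\mathbb E\mathsf G_M\le C_B\frac dn\Bigl(\beta e^{-hM}+\frac1h\Bigr).$$

*Conclusion.* The Gaussian transport and log-Sobolev inequalities give $\mathcal W_1(\pi,\gamma)\le B$, so $\mathcal F(\gamma)-\mathcal F(\pi)\le B^2$. Since $T_\zeta\le\mathcal F$,

$$m_M\le l_M(\pi)+\mathcal H(\pi)\le\mathcal E(\pi)+B^2e^{-hM}.$$

On the other hand, convexity and (1.1) give

$$\mathcal F(\rho_M)+\mathcal H(\mu_M)\ge\mathcal E(\pi)+\mathsf{KL}(\mu_M\|\pi)+\langle\delta\mathcal F(\pi),\rho_M-\mu_M\rangle.$$

The signed measure $\rho_M-\mu_M$ is a convex combination of differences $\hat\nu_k-\nu_k$. Lemma 2 thus yields

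$$\mathbb E\,\mathsf{KL}(\mu_M\|\pi)\le\mathbb E\mathsf G_M+B^2e^{-hM}+C_B\frac dn,\qquad \mathsf{TV}(\mathbb E\rho_M,\mathbb E\mu_M)\le\frac{C_B}n.$$

Choose $n=\lceil C_B'd/(h\varepsilon^2)\rceil$ and $M=\lceil h^{-1}\log(C_B'\beta/\varepsilon^2)\rceil$, with $C_B'$ large. The two right sides are then at most $\varepsilon^2/2$ and $\varepsilon/2$. The output has law $\mathbb E\rho_M$, and Pinsker's inequality finishes the proof. ∎

## C Lower Bounds for General Functionals

From now on take $q=\lceil4A\rceil+2$ in Lemma 3.

Suppose $\mathcal F(\mu)=G(\int\psi\,d\mu)$, where $G$ is convex, $\|\nabla G\|\le R$, $\nabla G$ is $H$-Lipschitz, and $\|\nabla^j\psi\|\le L_j$ for $j=1,2$. Then $\delta\mathcal F(\mu)=\langle\nabla G(\int\psi\,d\mu),\psi\rangle$, so

$$\mathcal F\in\mathfrak F\bigl(d,\ \max\{HL_1^2,RL_2\},\ RL_1\bigr). \tag{C.1}$$

Split the coordinates as $(x,z)\in\mathbb R^p\times\mathbb R^n$, with $p=\lceil d/2\rceil$ and $n=\lfloor d/2\rfloor$. Let $\psi_0(x)=c\sqrt p\,(\Psi(x)-\bar\Psi)$, with $c$ chosen so that its first two derivatives are bounded by $1$. Then $\int\psi_0\,d\gamma=0$. By Lemma 3, every $\rho$ with at most $N\le d^{3A+1}$ atoms satisfies

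$$\Bigl\|\int\psi_0\,d\rho\Bigr\|\ge c\sqrt{d/N}. \tag{C.2}$$

We use features $\psi=(\sqrt b\,\psi_0(x),z)$ with $b>0$, and functions $G(a,t)$ that are even in $a$. Since $\nabla_aG(0,t)=0$, substitution in (1.1) shows that

$$\pi=\mathcal N((0,t_*),I_d),\qquad t_*=\arg\min_t\bigl\{G(0,t)+\tfrac12\|t\|^2\bigr\}. \tag{C.3}$$

If the means of two such Gaussians are at least $16\varepsilon$ apart, their total variation distance is at least $2\mathsf N(8\varepsilon)-1\ge3\varepsilon$.

### C.1 Proof of Theorem 6

Let $\chi$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. For $y=(a,t)$, put

$$g_\pm(y)=\sqrt{1+\|y\|^2}\pm c_1t_1\chi(\|y\|^2).$$

The first term has Hessian at least $2^{-3/2}I$ on the unit ball. For a small universal $c_1$, both functions are therefore convex, with gradient and Hessian bounded by $2$.

Set $\eta=\min\{\beta,1\}/4$, $r=16\varepsilon/(c_1\eta)$ and $b=c\min\{\beta,\beta^2\}$, and let $G_\pm=\eta r^2g_\pm(\cdot/r)$. Apply (C.1) with $R=2\eta r$, $H=2\eta$, $L_1=\max\{1,\sqrt b\}$ and $L_2=\sqrt b$. For $c$ small, it gives $\mathcal F_\pm\in\mathfrak F(d,\beta,B)$.

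The functions $G_\pm$ agree outside the ball of radius $r$. By (C.2), $\int\psi\,d\rho$ lies outside this ball whenever $\rho$ has at most $cbd/r^2\asymp\min\{\beta,\beta^4\}d/\varepsilon^2$ atoms.

The minimizers $t_\pm$ in (C.3) satisfy $\|t_\pm\|\le R\le r/2$. In this region $\chi=1$, so

$$\Bigl(1+\frac{\eta}{\sqrt{1+\|t_\pm\|^2/r^2}}\Bigr)t_\pm=\mp c_1\eta r\,e_1.$$

Hence $\|t_+-t_-\|\ge c_1\eta r=16\varepsilon$. ∎

### C.2 Proof of Theorem 7

For $\beta<1600$ the claim follows from Theorem 6. Otherwise set

$$K=2\lfloor\sqrt\beta/40\rfloor,\qquad \Lambda=400K^2\in[\beta/4,\beta],\qquad \Delta=\frac1{100K},\qquad \theta=\frac\Delta{20},\qquad r=16\varepsilon.$$

Draw $v_1,\dots,v_K$ independently and uniformly from the unit sphere of $\mathbb R^n$. For $0\le k\le K$, define

$$h_k(a,t)=\max\Bigl\{\sqrt\Lambda\|a\|-3,\ \ \|t\|-3,\ \ \max_{j\le k}\bigl(\sqrt K\langle v_j,t\rangle-j\Delta\bigr)\Bigr\},$$

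$$g_k(y)=\min_{y'}\Bigl\{h_k(y')+\frac\Lambda2\|y-y'\|^2\Bigr\}.$$

Take $b=1$ and $G=r^2g_K(\cdot/r)$. Then (C.1) applies with $R=r\sqrt\Lambda$, $H=\Lambda$ and $L_1=L_2=1$, so $\mathcal F\in\mathfrak F(d,\beta,B)$.

The answer to a call at $\rho$ is determined by the value and gradient of $g_K$ at $y=(a,t)=r^{-1}\int\psi\,d\rho$. Say that the call is *small* if its size is at most $c\beta d/\varepsilon^2$, and *large* otherwise. By (C.2), we can choose $c$ so that every small call has $\sqrt\Lambda\|a\|\ge4$.

*Only large calls reveal a new direction.* Suppose that $k<K$ and

$$\sqrt K\,|\langle v_j,t\rangle|\le\theta\|t\|\quad\text{for all }j>k. \tag{C.4}$$

We claim that $g_K$ has the same value and gradient at $y$ as $g_{k+1}$, and the same as $g_k$ if the call is small.

Let $i\in\{k,k+1\}$ be the index in question, and let $y'=(a',t')$ attain the minimum defining $g_i(y)$. It suffices to show $h_K(y')=h_i(y')$. Indeed, $h_K\ge h_i$, so $y'$ then also attains the minimum for $g_K$, and both gradients equal $\Lambda(y-y')$.

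The Lipschitz constants of $h_i$ in $a$ and $t$ give $\|a-a'\|\le\Lambda^{-1/2}$ and $\|t-t'\|\le\sqrt K/\Lambda$. Hence $\sqrt K|\langle v_j,t'\rangle|\le\theta\|t\|+\Delta/4$ for $j>k$. We compare the linear pieces at $y'$.

- If $\|t\|\ge5$, each piece with $j>k$ is at most $\theta\|t\|\le\|t\|-4\le\|t'\|-3$.
- If $\|t\|<5$, each piece with $j>k$ is within $\Delta/2$ of $-j\Delta$. These pieces are negative, and piece $k+1$ dominates the later ones. For a small call, all of them are dominated by $\sqrt\Lambda\|a'\|-3\ge0$.

This proves the claim.

*Two indistinguishable instances.* Suppose the algorithm always makes at most $K/2$ large calls. Simulate it as follows, stopping if it exceeds either budget. After $k$ large calls, answer small calls using $g_k$, and answer the next large call using $g_{k+1}$.

In the simulation, a call made after $k$ large calls is independent of $(v_j)_{j>k}$. By concentration on the sphere, each inequality in (C.4) fails with probability at most $2e^{-n\theta^2/(2K)}\le2e^{-cd^{1/4}}$. A union bound shows that, with probability at least $1-\varepsilon/4$, (C.4) holds at every call and

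$$\sqrt K\,|\langle v_i,v_j\rangle|\le\theta\quad\text{for all }i\ne j. \tag{C.5}$$

Let $v'$ be obtained from $v$ by negating $v_j$ for all $j>K/2$. This changes neither the simulation nor the event above. On that event, by the claim, the true runs for $v$ and $v'$ both coincide with the simulation. Thus there is a $v$ satisfying (C.5) for which the output laws under $v$ and $v'$ are within $\varepsilon/2$ of each other.

*Their minimizers differ.* Put $t^\circ=-K^{-1/2}\sum_jv_j$. By (C.5), both $\|t^\circ\|^2$ and $-\sqrt K\langle v_j,t^\circ\rangle$ are within $\theta\sqrt K\le0.0005$ of $1$.

Let $\tilde t$ minimize $J(t)=g_K(0,t)+\|t\|^2/2$, so that $t_*=r\tilde t$. Averaging the linear pieces gives $h_K(a,t)\ge-\langle t^\circ,t\rangle-K\Delta$. Therefore

$$\tfrac12\|\tilde t-t^\circ\|^2-\tfrac12\|t^\circ\|^2-K\Delta-\frac{\|t^\circ\|^2}{2\Lambda}\le J(\tilde t)\le J(t^\circ)\le-1+\theta\sqrt K+\tfrac12\|t^\circ\|^2.$$

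It follows that $\|\tilde t-t^\circ\|\le0.17$. The same holds for $v'$, and by (C.5) the two vectors $t^\circ$ are at least $1.4$ apart. The two means are therefore at least $r=16\varepsilon$ apart, so the targets are at least $3\varepsilon$ apart. Accuracy would put them within $5\varepsilon/2$, a contradiction. ∎

## D Lower Bounds for Structured Interactions

In both proofs the instance is random. If it is not admissible, we stop the algorithm at its query budget and assign an arbitrary output.

### D.1 Proof of Theorem 9

*Construction.* Take $p=d$ and $n=\lceil\beta d\rceil$. With $C_0=C_0(A)$ large, set

$$\omega^2=C_0\log d,\qquad \eta=(193\,\omega)^{-2},\qquad \vartheta=\frac{64\varepsilon}{\eta\sqrt n},\qquad \alpha=\omega\vartheta.$$

Let $T\in[\omega^2,\omega^2+2\pi]$ satisfy $\cos T=-1$. Let $\phi(t)=t+\sin t$ on $[-T,T]$, extended continuously by constants. Define the loss by $\ell'(t)=\eta\vartheta\,\phi(t/\vartheta)$. Then $\ell\in C^2$ and $0\le\ell''\le2\eta$. We apply $\ell'$ to vectors coordinatewise.

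Let $f=m+\xi$, where $m\sim\mathcal N(0,\alpha^2I_n)$ and $\xi=\mathbf G\Psi$ are independent. With probability at least $1-e^{-d}$, (C.1) applies with $R\le C\varepsilon\log d$, $H=2\eta$ and $L_1,L_2\le C\sqrt\beta$. The instance then belongs to $\mathfrak F(d,\beta,1)$.

Put $t=m/\vartheta$ and $\sigma=(\sin t_k)_{k\le n}$. We test the output $X$ against the set

$$E=\{x:\langle\sigma,f(x)\rangle<0\}.$$

*The algorithm does not favour $E$.* Count $X$ as one further query, and suppose the total is at most $\alpha^{-2}$. Apply Lemma 4 with $a=0$ and $\Sigma=I$. Given the transcript, the $t_k$ are independent Gaussians of variance at least $\omega^2/8$.

By the Fourier series of the wrapped Gaussian, each $t_k$ modulo $2\pi$ is within $2e^{-\omega^2/16}$ of uniform in total variation. For independent uniform phases, $\sigma$ is symmetric. Since $f(X)$ is determined by the transcript,

$$\mathbb P(X\in E)\le\tfrac12+2ne^{-\omega^2/16}=\tfrac12+o(\varepsilon). \tag{D.1}$$

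*An explicit tilt favours $E$.* The $t_k$ are independent $\mathcal N(0,\omega^2)$ variables, and $\mathbb E\,t_k\sin t_k=\omega^2e^{-\omega^2/2}$. Sub-Gaussian tail bounds show that, with probability $1-o(\varepsilon)$,

$$\max_k|t_k|\le\omega^2,\qquad \|t\|\le2\omega\sqrt n,\qquad \|\sigma\|^2\ge n/4,\qquad |\langle\sigma,t\rangle|\le n^{2/3}.$$

Condition on such an $m$, and put $u^\circ=\ell'(m)=\eta\vartheta(t+\sigma)$. Then

$$\|u^\circ\|\le192\,\varepsilon\omega\le1,\qquad \frac{\langle\sigma,u^\circ-m\rangle}{\|\sigma\|}\ge\frac{\eta\vartheta\sqrt n}2-2\vartheta n^{1/6}\ge16\varepsilon.$$

Define

$$W=e^{-\langle u^\circ,\xi\rangle-\|u^\circ\|^2/2},\qquad Z=\int W\,d\gamma,\qquad V=\int(\xi+u^\circ)W\,d\gamma,\qquad \pi^\circ=\frac WZ\,\gamma.$$

For fixed $x$, weighting by $W(x)$ changes the law of $\xi(x)$ from $\mathcal N(0,I)$ to $\mathcal N(-u^\circ,I)$. Since $\varepsilon$ is small,

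$$\mathbb E\int_EW\,d\gamma\ge\mathsf N(16\varepsilon)\ge\tfrac12+5\varepsilon.$$

Write $k=\langle\Psi(x),\Psi(x')\rangle\in[0,1]$, so that $\iint k\,d\gamma\,d\gamma=\|\bar\Psi\|^2$. Gaussian integration gives

$$\mathbb E(Z-1)^2=\iint\bigl(e^{\|u^\circ\|^2k}-1\bigr)d\gamma\,d\gamma\le Cd^{-q},$$

$$\mathbb E\|V\|^2=\iint e^{\|u^\circ\|^2k}\bigl(nk+k^2\|u^\circ\|^2\bigr)d\gamma\,d\gamma\le Cnd^{-q}.$$

Both are $o(\varepsilon^3)$ by the choice of $q$. Hence $\mathbb E\pi^\circ(E)\ge\frac12+5\varepsilon-o(\varepsilon)$. Moreover, with probability $1-o(\varepsilon)$, the vector $e=\int\xi\,d\pi^\circ=V/Z-u^\circ$ has norm at most $193\,\varepsilon\omega$.

*The target is close to this tilt.* Let $v=\int f\,d\pi$ and $u=\ell'(v)$, so that $\pi\propto\exp(-\langle u,f\rangle)\gamma$. Since $0\le\ell''\le2\eta$,

$$\mathsf{KL}(\pi\|\pi^\circ)+\mathsf{KL}(\pi^\circ\|\pi)=\langle u-u^\circ,m+e-v\rangle\le-\frac{\|u-u^\circ\|^2}{2\eta}+\|u-u^\circ\|\,\|e\|\le\frac\eta2\|e\|^2.$$

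On the preceding event this is at most $\varepsilon^2/2$, so $\mathsf{TV}(\pi,\pi^\circ)\le\varepsilon$.

An $\varepsilon$-accurate algorithm therefore has $\mathbb P(X\in E)\ge\frac12+3\varepsilon-o(\varepsilon)$, contradicting (D.1). It must make more than $\alpha^{-2}-1\ge c\beta d/(\varepsilon^2\log^3d)$ queries. ∎

### D.2 Proof of Theorem 10

*Construction.* Split the coordinates as in Appendix C, and take $A=1$. Let $\Sigma^{-1}$ be Wishart on $\mathbb R^n$, with $4n$ degrees of freedom and scale $I/(4n)$. Its spectrum lies in $[1/5,3]$ with probability $1-o(1)$.

Given $\Sigma$, draw $f$ as in Lemma 4 with $\alpha=1$, and set

$$b\bigl((x,z),(x',z')\bigr)=(0,\eta f(x')),\qquad \eta=c\beta.$$

By Lemma 3(3), $b$ is $\beta$-Lipschitz with probability $1-o(1)$. The stationary law is $\mathcal N((0,\eta m),I_d)$, where $m=\int f\,d\gamma=\Theta\,(1,\bar\Psi)$.

*The test.* For a point with second block $Z$, put $Y=Z-\eta m$ and $T=Y^{\mathsf T}(\Sigma^{-1}-I)Y$. Under the target, $Y$ is standard Gaussian and independent of $\Sigma$. Thus $T$ has the law of $\|Y\|^2(\chi^2_{4n}/(4n)-1)$, and for a universal $C_1$ the event

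$$\|Y\|\le2\sqrt n,\qquad T\ge-C_1\sqrt n \tag{D.2}$$

has probability at least $0.99$.

*The algorithm fails the test.* Suppose it makes at most $Q\le\sqrt n$ evaluations. Lemma 4 with $a=\bar\Psi$ gives

$$Y=U+\eta\tau\Sigma^{1/2}\mathsf g,\qquad \frac1{4(1+Q)}\le\tau^2\le2.$$

Here $U$ is determined by the transcript, and $\mathsf g\sim\mathcal N(0,I_n)$ is independent of the transcript and $\Sigma$. Expanding,

$$T=U^{\mathsf T}(\Sigma^{-1}-I)U+2\eta\tau\,U^{\mathsf T}(\Sigma^{-1/2}-\Sigma^{1/2})\mathsf g+\eta^2\tau^2\,\mathsf g^{\mathsf T}(I-\Sigma)\mathsf g.$$

Each of the following bounds holds with probability at least $0.98$.

- By the proof of Lemma 4, the transcript contains $Q'\le Q$ successive $\mathcal N(0,\Sigma)$ observations. The posterior of $\Sigma^{-1}$ is therefore Wishart with $4n+Q'$ degrees of freedom and scale at most $I/(4n)$. Conditionally on the transcript, the first term is stochastically dominated by $\|U\|^2(\chi^2_{4n+Q}/(4n)-1)$. It is thus at most $C\|U\|^2/\sqrt n$.
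- The second term is conditionally a centred Gaussian. By the spectral bound on $\Sigma$, it is at most $C\|U\|$.
- The form $\mathsf g^{\mathsf T}\Sigma\mathsf g$ has the law of $4n\|\mathsf g\|^2/\chi^2_{3n+1}$, which is $(4/3+o(1))n$ in probability. The third term is thus at most $-\eta^2\tau^2n/4$.

Finally, outside an event of probability $o(1)$, the bound $\|Y\|\le2\sqrt n$ implies $\|U\|\le C\sqrt n$. So with probability at least $0.9$, either $\|Y\|>2\sqrt n$ or

$$T\le C\sqrt n-\frac{\eta^2n}{16(1+Q)}.$$

If $1+Q\le c\beta^2\sqrt d$ with $c$ small, then (D.2) has probability at most $0.1$ under the algorithm. Averaging over instances shows that the total variation error exceeds $1/2$ on some admissible one. ∎
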